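# Conjunctive Rules for Transductions: An Inverse Ackermann Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's general framework for grammatical inference includes a right-linear model of total functions, and suggests that conjunctive rules could be added to all of its models. We determine what such rules add to this one. The width of a grammar is the largest number of pairs of a symbol and an output that it derives on one input of length at most $n$. We show that a grammar of right-linear and conjunctive rules that defines a total non-rational function has width $\Omega(\alpha(n))$, where $\alpha$ is the inverse Ackermann function, and we construct one of width $O(\alpha(n))$. When the primitives are finite intersections of residuals, the total functions with a finite kernel under these rules are exactly the rational ones. Finally, when every symbol generates a partial function, converting a grammar of size $s$ for a total function into a transducer takes $A(\Theta(s))$ states in the worst case, where $A$ is the Ackermann function.

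## 1 Introduction

A distributional learner depends on two decisions: what the symbols of its grammars denote, and which rule schemas may connect them. Clark [1] gives a meta-algorithm that takes these decisions as parameters. It learns the targets that have a finite *kernel*, a set of symbols whose valid rules generate the whole target. To see how far the approach can be taken, we therefore need to know which targets have finite kernels.

Two suggestions in [1] meet at this question. Section 10 of that paper treats total functions from strings to strings, using residuals as symbols together with right-linear rules, and conjectures that all rational functions are covered. Section 8 describes the lattice approach, in which symbols denote intersections and the grammar has conjunctive rules [2], and proposes applying it to the other models. For languages, this approach leads beyond the context-free class [3]. One might expect it to lead beyond the rational functions too, since an intersection of two rational functions need not be rational.

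We show that for total functions it does not, and we measure how much more would be needed. A residual of a function has at most one output on each input. We drop this restriction and count the pairs of a symbol and an output that a grammar derives on an input of length at most $n$, calling the maximum its *width*. For grammars of right-linear and conjunctive rules that define total functions, we prove the following.

- If the function is not rational, the width is $\Omega(\alpha(n))$. For grammars in a simple normal form it is at least $\alpha(n)-3$ for all large $n$ (Theorem 1).
- If the symbols denote finite intersections of residuals, the functions with a finite kernel are exactly the rational ones (Theorem 2).
- Some grammar in normal form defines a non-rational function with width at most $3\alpha(n)+O(1)$ (Theorem 3).
- If each symbol generates a partial function, conjunction can be eliminated, at a worst-case cost of $A(\Theta(s))$ states for a grammar of size $s$ (Theorem 4).

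The main result is the pair of Theorems 1 and 3. It is a gap theorem, like the classical one which says that a Turing machine needs space of order $\log\log n$ to recognise a non-regular language [4]. Here the threshold is the inverse Ackermann function.

Later work has learned rational functions using look-ahead [5] and has extended distributional methods to context-free transductions [6], in both cases without conjunction. Our grammars can also be read as one-way versions of the alternating two-tape automata of Carton, Exibard and Serre [7]. The closest result that we know is due to Czerwiński et al. [8]: if a language and its complement are both recognised by finitely branching, upward-compatible well-structured transition systems, then the language is regular. They turn the irreducible pieces of an invariant into the states of an automaton, as do Bell and Smertnig [9] for weighted automata. We borrow this idea. In our setting the number of stored values can grow with the input, so there is no fixed space in which to take an invariant. We show that a long enough finite interval without growth already supplies one. We know of no earlier bound on the width needed for a non-rational total function.

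## 2 Conjunctive representations

Let $\Sigma$ and $\Delta$ be non-empty finite alphabets, and let $\lambda$ be the empty string. Pairs in $\Sigma^*\times\Delta^*$ are concatenated componentwise. A *grammar* $G$ has a finite set $Q$ of symbols, including a start symbol $S$, and finitely many rules. The schemas that we take from [1] are these.

**Type L** $\;p\to(u,v)$. The symbol $p$ derives $(u,v)$.

**Type R** $\;p\to(u,v)q$. If $q$ derives $(x,y)$, then $p$ derives $(ux,vy)$.

**Type C** $\;p\to q\wedge r$. Any pair derived by both $q$ and $r$ is derived by $p$.

The subset, equality and initial rules of [1] are **R** rules with $u=v=\lambda$. It is convenient to combine **R** and **C** into the single form

$$p\to(u_1,v_1)q_1\wedge\dots\wedge(u_d,v_d)q_d,\qquad d\ge1. \tag{1}$$

We write $T(G)$ for the set of pairs derived by $S$. The size $|G|$ is $|Q|+|\Sigma|+|\Delta|$ plus the number of occurrences of symbols and letters in the rules.

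**Definition 1.** *The chart of an input $x$ is $\chi(x)=\{(p,y)\mid p\text{ derives }(x,y)\}$. The width of $G$ is*
$$\mathrm{wd}_G(n)=\max_{|x|\le n}|\chi(x)|,$$
*which may be infinite. The grammar is single-valued if each symbol has at most one output on each input.*

A grammar is *normal* if its **L** rules have $u=\lambda$ and its rules (1) have all $|u_i|\le1$. A *transducer* is a normal grammar with $d=1$ throughout, and its states are its symbols. A function is *rational* if some transducer defines it.

To normalise a grammar, we replace $p\to(u,v)$ by $p\to(u,v)z$, where $z\to(\lambda,\lambda)$ is new, and break long inputs into letters using chains of new symbols. In the other direction, we can split (1) into **R** and **C** rules by naming the conjuncts and their partial conjunctions. In both constructions, a new symbol has on $x$ at most one output, or at most as many as some old symbol has on a suffix of $x$. Both therefore preserve single-valuedness, increase the size linearly, and increase the width of a grammar for a total function by at most a constant factor.

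We use the following version of the Ackermann function, where exponents denote iteration:

$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{\,x+1}(x),\qquad A(k)=F_k(1),\qquad \alpha(n)=\min\{k\mid A(k)\ge n\}.$$

Each $F_k$ is strictly increasing, and $F_{k+1}(x)\ge F_k(x)>x$. We have $A(k+1)=F_k(A(k))$, and the first values of $A$ are $2,3,7,2047$. Also $F_2(x)=2^{x+1}(x+1)-1\ge\max(x^2,2^x)$. It follows by induction that $A(m+1)\ge2m^4$ for $m\ge2$, and hence that

$$A(m+2)\ge2^{2m^4}\qquad(m\ge2). \tag{2}$$

The function $A$ eventually exceeds every primitive recursive function.

## 3 Flats

A conjunctive rule can require two outputs to be equal, but it cannot require them to differ. We start by studying the sets that such requirements define.

Fix $m\ge1$, and let $\mathbb F$ be the free group on $\Delta$, which is infinite and contains $\Delta^*$. A *configuration* is a list $((p_1,g_1),\dots,(p_m,g_m))$ of elements of $Q\times\mathbb F$. Its *type* is $(p_1,\dots,p_m)$. An *equation* has the form $g_i=hg_j$ for a constant $h\in\mathbb F$, and its *length* is the reduced length of $h$.

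**Definition 2.** *A flat is a non-empty set consisting of all configurations of one type that satisfy a given finite set of equations.*

View the equations as edges of a graph on $\{1,\dots,m\}$. The equations of a spanning forest fix $g_ig_j^{-1}$ whenever $i$ and $j$ are connected. As the flat is non-empty, they imply the other equations. A point of the flat is thus given by freely choosing one parameter in $\mathbb F$ for each connected class.

The number of classes is the *dimension* of the flat. It does not depend on the equations chosen, since $i$ and $j$ are connected exactly when $g_ig_j^{-1}$ is constant on the flat.

**Lemma 1.** *If $V\subsetneq W$ are flats, then $\dim V<\dim W$. If a flat is contained in a finite union of flats, then it is contained in one of them.*

*Proof.* Every $g_ig_j^{-1}$ that is constant on $W$ has the same constant value on $V$. If the dimensions were equal, the classes and constants would agree, and so $V=W$.

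Now suppose that $V$ is contained in none of $W_1,\dots,W_k$, which we may assume have its type. For each $W_i$, choose one of its equations that fails somewhere on $V$. This equation either fails everywhere on $V$ or links two different parameters of $V$. Choosing the parameters in turn, we can violate all the chosen equations by avoiding finitely many values each time. This gives a point of $V$ outside the union. ∎

The *components* of a finite union of flats $Z$ are the maximal flats contained in it. By Lemma 1, they are the maximal members of any finite family of flats with union $Z$. The *rank* of $Z$ is $(n_m,\dots,n_1)$, where $n_d$ counts the components of dimension $d$.

**Lemma 2.** *If $Z'\subsetneq Z$ are finite unions of flats, then $Z'$ has lexicographically smaller rank.*

*Proof.* Let $d$ be the largest dimension of a component of $Z$ not contained in $Z'$. A component of $Z$ that is contained in $Z'$ is a component of $Z'$. Any other component of $Z'$ lies strictly inside a component of $Z$ that is not contained in $Z'$, and so has dimension less than $d$. Thus $n_d$ decreases, and the counts in higher dimensions do not change. ∎

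We will need to bound the length of a descending chain. The next lemma is an elementary case of the length function theorems of [10]. Such bounds are applied to descending chains of sets in [11, 12]. We include the proof because we need the exact index.

**Lemma 3.** *Let $z_0,\dots,z_{\ell-1}\in\mathbb N^m$ be strictly decreasing in lexicographic order, with every entry of $z_t$ at most $F_2^{\,t}(x)$. Then $F_2^{\,\ell}(x)\le F_{m+2}(x)$.*

*Proof.* We use induction on $m$, starting from $m=0$, where $\ell\le1$. For $m>0$, the sequence splits into at most $x+1$ segments on which the first coordinate is constant. If a segment starts at index $t$ and has length $\ell'$, the induction hypothesis gives
$$F_2^{\,t+\ell'}(x)\le F_{m+1}(F_2^{\,t}(x)).$$
Composing these inequalities gives $F_2^{\,\ell}(x)\le F_{m+1}^{\,x+1}(x)=F_{m+2}(x)$. ∎

## 4 Eliminating conjunction

In this section $G$ is a normal grammar, $T(G)$ is a total function, and $m\ge\max(|G|,3)$. We will show that if $m$ chart entries suffice for all inputs up to a certain length, then a finite control can select $m$ entries that suffice on any input. Moreover, it never has to test an equality.

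We first describe how to obtain entries of $\chi(ax)$ from entries of $\chi(x)$. For $a\in\Sigma$, an *$a$-script* $\sigma$ specifies a source type $(p_1,\dots,p_m)$ and a target type $(p'_1,\dots,p'_m)$. For each $i$, it also specifies a rule (1) with left side $p'_i$, and a pointer for each conjunct $(u,v)q$ of that rule. There are two permitted cases.

- $u=a$, and the pointer is an index $j$ with $p_j=q$. The *value* of the conjunct is $vg_j$.
- $u=\lambda$, and the pointer is an index $j<i$ with $p'_j=q$. The value is $vg'_j$.

Here $g_1,\dots,g_m$ come from a configuration $c$ of the source type, and $g'_i$ is the value of the first conjunct of the $i$th rule. The script is *enabled* at $c$ if, in each of its rules, all conjuncts have the same value. In that case $\sigma(c)=((p'_1,g'_1),\dots,(p'_m,g'_m))$. We write $\sigma^{-1}(Z)$ for the set of $c$ at which $\sigma$ is enabled and $\sigma(c)\in Z$. There are finitely many scripts.

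Say that $c$ *lists* $\chi(x)$ if its set of entries is $\chi(x)$, with repetitions allowed.

**Lemma 4.** *(a) If all entries of $c$ are in $\chi(x)$ and an $a$-script $\sigma$ is enabled at $c$, then all entries of $\sigma(c)$ are in $\chi(ax)$.*

*(b) If $c$ lists $\chi(x)$ and $|\chi(ax)|\le m$, then $\sigma(c)$ lists $\chi(ax)$ for some $a$-script $\sigma$ enabled at $c$.*

*Proof.* Part (a) follows by induction on the index $i$. For (b), note that $\chi(ax)$ is non-empty by totality. Order its elements by the least height of a derivation. The last rule of such a derivation is not an **L** rule, since $ax\ne\lambda$. Each premise is either in $\chi(x)$ or earlier in the ordering, and this gives the pointers. Repeat the last instruction if necessary to obtain $m$ entries. ∎

Following the pointers, we see that every value in a script has the form $yg_j$, where $j$ and $y\in\Delta^*$ depend only on the script and $|y|\le m^2$. In particular

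$$g'_i=y_i\,g_{j(i)}. \tag{3}$$

Consequently, if $W$ is a flat with equations of length at most $\ell$, then $\sigma^{-1}(W)$ is either empty or a flat with equations of length at most $\ell+2m^2$.

Let $Z_0$ be the set of configurations whose type contains $S$, and put

$$Z_{t+1}=Z_0\cap\bigcap_{a\in\Sigma}\ \bigcup_{a\text{-scripts }\sigma}\sigma^{-1}(Z_t). \tag{4}$$

Informally, $Z_t$ holds the configurations from which we can go on producing outputs for $t$ more letters, whatever these letters are.

**Lemma 5.** *The sequence $Z_t$ is constant for $t\ge A(m+3)$. Its limit $Z$ is a finite union of flats with at most $A(m+3)$ components.*

*Proof.* The operation in (4) is monotone and $Z_1\subseteq Z_0$. So the sequence decreases, and it is constant once two consecutive terms agree. By induction, $Z_t$ is a finite union of flats with equations of length at most $2m^2t$.

At most $(2m+1)^\ell\le2^{m\ell}$ elements of $\mathbb F$ have length at most $\ell$. Each of our flats is determined by its type and $m$ equations, namely a spanning forest padded with trivial equations. Writing $B=2^{2m^4}$, the number of components of $Z_t$ is therefore at most
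$$m^m\bigl(m^2\,2^{2m^3t}\bigr)^m\le B^{t+1}\le F_2^{\,t}(B).$$

If $Z_0,\dots,Z_{\ell-1}$ are distinct, then Lemmas 2 and 3 and inequality (2) give
$$\ell\le F_2^{\,\ell}(B)\le F_{m+2}(B)\le F_{m+2}(A(m+2))=A(m+3).$$
This bounds both the number of distinct terms and the number of components of the last one. ∎

**Lemma 6.** *If $\mathrm{wd}_G(A(m+3))\le m$, then $T(G)$ is defined by a transducer with at most $A(m+4)$ states.*

*Proof.* Let $n=A(m+3)$. By totality, every configuration that lists a chart is in $Z_0$. By Lemma 4(b) and induction on $t$, every configuration that lists $\chi(x)$ is in $Z_t$ whenever $|x|+t\le n$. Choose $c_\lambda$ listing $\chi(\lambda)$. Then $c_\lambda\in Z_n=Z$, so $c_\lambda$ lies in some component $V_\lambda$ of $Z$.

Let $V$ be a component of $Z$ and let $a\in\Sigma$. Since $Z$ is a fixed point of (4), $V$ is covered by the finitely many sets $\sigma^{-1}(W)$, where $\sigma$ is an $a$-script and $W$ is a component of $Z$. By Lemma 1, one of these sets contains all of $V$. Fix such a $\sigma$ and $W$ for each pair $V,a$.

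The transducer has a start state $S'$ and a state $\langle V,i\rangle$ for each component $V$ and each $i\le m$. Its rules are as follows.

**L** $\;\langle V_\lambda,i\rangle\to(\lambda,y)$, where $y$ is the $i$th output in $c_\lambda$.

**R** $\;\langle W,i\rangle\to(a,y_i)\langle V,j(i)\rangle$, where $\sigma,W$ were chosen for $V,a$, and $y_i,j(i)$ are given by (3).

**R** $\;S'\to(\lambda,\lambda)\langle V,i\rangle$, whenever the $i$th symbol in the type of $V$ is $S$.

We claim that for each input $x$ there is a component $V_x$ with the following properties. Each $\langle V_x,i\rangle$ has exactly one output on $x$, and the states of other components have none. These outputs form a configuration $c_x\in V_x$ whose entries are in $\chi(x)$.

The claim holds for $\lambda$. If it holds for $x$, then the script $\sigma$ chosen for $V_x,a$ is enabled at $c_x$ and maps it into the chosen $W$. By Lemma 4(a), the claim holds for $ax$ with $V_{ax}=W$ and $c_{ax}=\sigma(c_x)$.

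Since $V_x\subseteq Z_0$, the transducer has an output on every input, and it derives only pairs in $T(G)$. As $T(G)$ is a function, the transducer defines it. The number of states is at most $mA(m+3)+1\le A(m+4)$. ∎

Lemma 6 assumes nothing about the charts of longer inputs, which may even be infinite. This is what produces a gap.

**Theorem 1.** *Let $G$ be a grammar that defines a total function which is not rational. Then $\mathrm{wd}_G(n)=\Omega(\alpha(n))$. If $G$ is normal, then $\mathrm{wd}_G(n)\ge\alpha(n)-3$ for all sufficiently large $n$.*

*Proof.* Suppose that $G$ is normal, and that $n$ is so large that $m=\alpha(n)-4\ge\max(|G|,3)$. Then $A(m+3)<n$, and Lemma 6 gives $\mathrm{wd}_G(n)\ge\mathrm{wd}_G(A(m+3))\ge m+1$. The general case follows by normalisation. ∎

Totality cannot simply be omitted. Over $\Sigma=\{a,c\}$, the rational functions $x\mapsto b^{|x|_a}$ and $x\mapsto b^{|x|_c}$ have an intersection with a single-valued grammar and a non-regular domain. It is enough, however, that the domain be regular. We can then add a transducer that maps all other inputs to $\lambda$, apply the theorem, and restrict to the domain again.

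## 5 Lattice kernels

We now return to inference. In [1], each primitive $p$ denotes a set $\mathbf D(p)$ determined by the target $T$, and $S$ denotes $T$. A rule is *valid* if the set denoted by its right side is contained in the set denoted by its left side. A finite set of primitives is a *kernel* if finitely many valid rules over it generate $T$. Here the rules are of types **L**, **R** and **C**.

With valid rules, $p$ derives only elements of $\mathbf D(p)$. Theorem 1 therefore limits every choice of primitives at once.

**Corollary 1.** *Suppose that each $\mathbf D(p)$ has a bounded number of outputs per input. Then every total function with a finite kernel is rational.*

The lattice approach takes as primitives the finite sets $f\subseteq\Sigma^*\times\Delta^*$, with

$$\mathbf D(f)=\{(x,y)\mid(ux,vy)\in T\text{ for all }(u,v)\in f\}.$$

Singletons give the residuals $(u,v)^{-1}T$ used in Section 10 of [1]. That model falls short of the limit in Corollary 1, contrary to the conjecture made there.

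*Example 1.* Let $T(a^n)=\lambda$ for even $n$ and $T(a^n)=b^n$ for odd $n$. This function is rational. Under the valid rules of that model, the symbol reached after generating $(u,v)$ denotes exactly $(u,v)^{-1}T$. A derivation of $(a^{2n},\lambda)$ thus ends at a residual that maps $a$ to $b^{2n+1}$. These residuals are all different, so there is no finite kernel.

Intersections do reach the limit. This direction uses familiar tools: the universal automaton [13], and the passage from strings to matrices used in proving Ehrenfeucht's conjecture [14].

**Theorem 2.** *A total function has a finite kernel of lattice primitives, under rules of types **L**, **R** and **C**, if and only if it is rational.*

*Proof.* Take a finite grammar of valid rules for $T$. If $f\ne\emptyset$, then $\mathbf D(f)$ is a partial function. The primitive $\emptyset$ denotes $\Sigma^*\times\Delta^*$. It can occur in a valid rule for another symbol only as one conjunct of a **C** rule whose other conjunct is not $\emptyset$. Dropping that conjunct preserves validity and loses no derivation. We can thus remove $\emptyset$ and apply Corollary 1.

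Conversely, a total rational function is computed by a finite automaton with outputs on its transitions and final states, in which each transition reads one letter and each input has exactly one accepting path [15, Chapter IV]. Assume that all its states are reachable. Let $P_q$ be the set of input-output labels of paths from an initial state to $q$, and let $q$ denote $\mathbf D(P_q)$.

All rules of the automaton are then valid. A transition from $q$ to $r$ labelled $(u,v)$ gives $P_q(u,v)\subseteq P_r$, and so $(u,v)\mathbf D(P_r)\subseteq\mathbf D(P_q)$. A final output $v$ at $q$ gives $(\lambda,v)\in\mathbf D(P_q)$. If $q$ is initial, then $\mathbf D(P_q)\subseteq T$.

It remains to replace each $P_q$ by a finite set. Let $\mu$ be an injective morphism from $\Delta^*$ to the invertible $2\times2$ rational matrices. Splitting the accepting path after $u$ gives
$$\mu(T(ux))=\sum_r J_r(u)M_r(x).$$
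Here $J_r(u)$ sums $\mu$ over the outputs of initial paths that read $u$ and reach $r$, and $M_r(x)$ does the same for accepting paths from $r$ that read $x$. Hence the functions $\varphi_{u,v}(x)=\mu(v)^{-1}\mu(T(ux))$ all lie in one finite-dimensional vector space.

Choose a finite $f\subseteq P_q$ whose functions affinely span those of $P_q$. We have $(ux,vy)\in T$ exactly when $\varphi_{u,v}(x)=\mu(y)$, and affine combinations preserve this condition. Thus $\mathbf D(f)=\mathbf D(P_q)$. ∎

## 6 A matching example

We now show that Theorem 1 is tight. The input will describe a very long computation with few counters, and the output will say whether the description is correct. Each counter will occupy only two chart entries, and a correct computation will earn the grammar one more counter.

The difficulty is that the function must be total and the rules have no negation. The grammar needs positive evidence for each of its two answers, and it must never have both.

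### 6.1 Schedules

We use the device, due to Urquhart [16] and Schnoebelen [17], of running an Ackermann computation forwards and then backwards so that no loss can go unnoticed.

Fix $k\ge1$ and let $K=k+2$. For $z=(c_0,\dots,c_k,e)\in\mathbb N^K$ put
$$H(z)=F_k^{\,c_k}(\cdots F_1^{\,c_1}(F_0^{\,c_0}(e))\cdots).$$
This is strictly increasing in each coordinate.

Call $z$ *terminal* if all $c_i$ are zero. Otherwise let $i$ be least with $c_i>0$. We *reduce* $z$ by decreasing $c_i$ by one, and then increasing $e$ by one if $i=0$, or setting $c_{i-1}=e+1$ if $i>0$. Reduction preserves $H$, by the definition of $F_i$. Repeated reduction terminates, since $(c_k,\dots,c_0)$ decreases lexicographically.

Let $s_k$ have $c_k=e=1$ and all other coordinates zero, so that $H(s_k)=A(k)$. A *$k$-schedule* is a sequence
$$z'_0,\ (z_1,z'_1),\ \dots,\ (z_h,z'_h),\ z_{h+1}$$
in which $z'_0=z_{h+1}=s_k$, one member of each pair reduces to the other in one step, and some $z'_j$ is terminal. It is *exact* if $z_{j+1}=z'_j$ for $0\le j\le h$. We index coordinates as $z[0],\dots,z[K-1]$.

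**Lemma 7.** *Exact $k$-schedules exist, and each contains a coordinate equal to $A(k)$. In a $k$-schedule that is not exact, $z_{j+1}[i]>z'_j[i]$ for some $i$ and $j$.*

*Proof.* Reducing $s_k$ to a terminal vector and retracing the steps gives an exact schedule. In any exact schedule $H$ is constant, so a terminal vector has $e=A(k)$.

Suppose that $z_{j+1}\le z'_j$ coordinatewise for all $j$. Then $H$ never increases along the schedule. Its first and last values agree, so it is constant, and strict monotonicity gives $z_{j+1}=z'_j$ for all $j$. ∎

The input alphabet has seven letters. Four are *ticks*, each carrying a *read* bit and a *write* bit. The others are the separators $\#$ and $\diamond$ and a padding letter $\tau$.

A *block* is a string of ticks, with positions numbered from $0$. A bit equal to $1$ is a *mark*. The read marks, or the write marks, *encode* $z$ if they occur exactly at the positions $Kz[i]+i$ for $0\le i<K$. A *$k$-stage word* has the form
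$$\beta_0\,\#\,\beta_1\,\#\cdots\#\,\beta_{h+1}\,\diamond,$$
where, for some $k$-schedule, the write marks of block $\beta_j$ encode $z'_j$ for $j\le h$, and its read marks encode $z_j$ for $j\ge1$. The first block has no read marks and the last has no write marks. The word is *exact* if its schedule is. By Lemma 7, an exact $k$-stage word has length at least $A(k)$.

### 6.2 The controller

An algorithm that reads from left to right can recognise $k$-stage words with $O(K)$ bits, uniformly in $k$. It does not check exactness.

Within a block, it keeps the position modulo $K$ and records which residues have received each kind of mark. It records whether each encoded coordinate is $0$, $1$ or larger. It also determines whether each of the following differences is $-1$, $0$, $1$ or something else: $z'[i]-z[i]$, $z[i]-z[K-1]$ and $z'[i]-z[K-1]$, where $z$ and $z'$ are the read and write vectors. Each of these $O(K)$ comparisons needs only a saturating counter of constant size, started by the first of the two marks. This information decides the conditions on a block. Two more flags record whether this is the first block and whether a terminal vector has appeared.

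We implement the algorithm as a fixed deterministic one-tape Turing machine $\mathcal M$, the *controller*, with cells numbered from $0$. At certain moments $\mathcal M$ is *ready*: its head is on cell $0$, and its state lists the letters other than $\tau$ that it *permits* next.

The letter $\tau$ leaves a ready machine unchanged, and otherwise makes it perform one step. A permitted letter changes only the state. Any other letter is *refused*, and this includes every letter other than $\tau$ that arrives when the machine is not ready. Refusal erases the head. A tape without a head never changes and permits nothing.

The controller starts in stage $1$, and we arrange that it has the following properties.

1. As long as it has a head, it becomes ready after finitely many letters $\tau$.
2. In stage $k$, given enough padding, it permits all letters up to and including the next $\diamond$ exactly when they form a $k$-stage word. It then enters stage $k+1$.
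3. Within a block, it never permits two marks of the same kind at positions congruent modulo $K$.
4. Up to the end of stage $k$, it uses at most $K/2+O(1)$ cells on any input.

The last property is obtained by packing a constant number of cells into one.

Let $\Gamma$ be the finite set of cell descriptions. A description records the tape letter, the state if the head is present, and whether the cell is first or last. In one step, the new description of a cell is determined by the old descriptions of that cell and its neighbours. A new last cell appears only when the head moves right from the old last cell.

We say that $\gamma\in\Gamma$ permits $a$ if it carries a ready state that permits $a$. For $a\ne\tau$, we write $\gamma\cdot a$ for the description after the letter $a$. Thus $\gamma\cdot a$ has an updated state if $\gamma$ permits $a$, and has no head otherwise.

### 6.3 The grammar

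Take $\Delta=\{b\}$. Charts are built from the right end of the input, so we regard the grammar as processing the reversal $x^R$ one letter at a time. After $n$ letters, we call a chart entry $(p,b^{n+d})$ a *token $p$ at position $d$*. For $e_1,\dots,e_l\in\{-1,0,1\}$, the normal rule

$$p\to(a,b^{1-e_1})q_1\wedge\dots\wedge(a,b^{1-e_l})q_l \tag{5}$$

says that, on the letter $a$, tokens $q_j$ at the positions $d+e_j$ together produce a token $p$ at $d$. A token is present after a letter only if some rule produces it.

The symbols are $S$, $\mathsf{org}$, $\mathsf{yes}$, $\mathsf{no}$, $\mathsf{old}$ and $\mathsf{new}$, together with $\gamma$ and $\bar\gamma$ for each $\gamma\in\Gamma$. The tokens $\gamma$ hold the controller's tape, and the tokens $\bar\gamma$ hold a moving copy of it. We call $\mathsf{old}$ and $\mathsf{new}$ tokens *timers*.

The **L** rules place $S$, $\mathsf{org}$ and $\mathsf{yes}$ at $0$, and both copies of the initial tape at positions $0,1,\dots$. Each item below describes finitely many rules of the form (5). Premises and conclusion are at the same position unless we say otherwise.

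**Persistence.** The tokens $\mathsf{org}$ and $\mathsf{no}$ persist on every letter.

**Tape.** On $\tau$, the tokens $\gamma$ follow the local rule of $\mathcal M$, using neighbouring tokens as premises. On $a\ne\tau$, each $\gamma$ produces $\gamma\cdot a$. If $a=\diamond$ and $\gamma$ permits $\diamond$, this last rule has $\mathsf{yes}$ as an additional premise.

**Copy.** On $\tau$, the tokens $\bar\gamma$ follow the same local rule. On a tick $a$, each $\bar\gamma$ produces $\overline{\gamma\cdot a}$ one position to the right. On $\#$ and $\diamond$, each Tape rule also produces the barred version of its conclusion, so that a fresh copy replaces the displaced one.

**Timers.** On $\tau$, timers persist. On a tick, $\mathsf{new}$ persists and $\mathsf{old}$ moves one position to the left. On a tick $a$ with a write mark, $\bar\gamma$ produces $\mathsf{new}$ if $\gamma$ permits $a$. On $\#$, $\mathsf{new}$ produces $\mathsf{old}$.

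**Confirmation.** On $\tau$, $\mathsf{yes}$ persists. On $a\ne\tau$, it persists if it meets a token $\gamma$ that permits $a$. If $a$ is a tick with a read mark, it must also meet an $\mathsf{old}$.

**Refutation.** On $a\ne\tau$, $\mathsf{org}$ together with a token $\gamma$ that does not permit $a$ produces $\mathsf{no}$. On a tick without a read mark, $\mathsf{org}$ together with $\mathsf{old}$ produces $\mathsf{no}$.

**Output.** On $a\ne\diamond$, $\mathsf{org}$ produces $S$. On $\diamond$, each rule that produces $\mathsf{no}$ also produces $S$, and each rule that produces $\mathsf{yes}$ also produces $S$ one position to the right.

Call this grammar $G_*$. A word is *good with $k$ stages* if it is empty or ends in $\diamond$, the controller refuses none of its letters, and deleting $\tau$ leaves $W_1\cdots W_k$, where each $W_j$ is an exact $j$-stage word. There are good words with any number of stages.

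**Lemma 8.** *The grammar $G_*$ defines the total function*
$$T_*(x)=\begin{cases}b^{|x|+1}&\text{if }x^R\text{ is good and non-empty},\\ b^{|x|}&\text{otherwise},\end{cases}$$
*and $\mathrm{wd}_{G_*}(n)\le3\alpha(n)+O(1)$.*

*Proof.* We show by induction that, after a good word with $k-1$ stages, the tokens other than $S$ are exactly the following: $\mathsf{org}$ and $\mathsf{yes}$ at $0$, and two undisplaced copies of the tape of $\mathcal M$ at the start of stage $k$. This holds initially. Consider the letters that follow, up to and including the next $\diamond$ if there is one.

Until a letter is refused, both copies follow the controller through the stage. Just before tick number $t$ of a block, the moving copy has its cell $0$ at position $t$. The $\mathsf{new}$ tokens are therefore left exactly at the positions of the write marks. At the next $\#$ they become $\mathsf{old}$, and the previous $\mathsf{old}$ tokens vanish. A timer left at $d$ is at $d-t$ just before tick $t$ of the following block.

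So an $\mathsf{old}$ token is at $0$ just before tick $t$ exactly when the preceding block of the stage has a write mark at $t$. In the absence of refusals, this has two consequences.

- $\mathsf{yes}$ survives a block exactly when each of its read marks is at the position of a write mark of the preceding block.
- $\mathsf{no}$ is created in a block exactly when some position of the block has no read mark but has a write mark in the preceding block.

The stage can end in three ways.

*A letter is refused.* The tape token at $0$ does not permit it. Hence $\mathsf{no}$ is created and $\mathsf{yes}$ is lost, and neither copy has a head afterwards.

*An exact $k$-stage word is permitted.* Then $\mathsf{yes}$ survives and $\mathsf{no}$ is not created. On $\diamond$, the additional premise of the Tape rule is present, the copy is refreshed, and the timers vanish. This is the induction step.

*A $k$-stage word that is not exact is permitted.* By Lemma 7, $z_{j+1}[i]>z'_j[i]$ for some $i$ and $j$. The write mark of $\beta_j$ at $Kz'_j[i]+i$ then comes strictly before the only read mark of $\beta_{j+1}$ with that residue. So this position occurs in $\beta_{j+1}$ without a read mark, and $\mathsf{no}$ is created. The read mark itself has no matching write mark, so $\mathsf{yes}$ is lost. On $\diamond$, the cell carrying the head is then reproduced in neither copy.

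Call the first and third cases *failures*. After a failure, no extension of the word is good. The token $\mathsf{no}$ persists, and no rule can restore $\mathsf{yes}$ or a head. Thus after every $\diamond$ exactly one of $\mathsf{yes}$ and $\mathsf{no}$ is present, at position $0$, and it is $\mathsf{yes}$ exactly when the word is good. The Output rules now give $T(G_*)=T_*$.

During stage $k$ there are at most $K$ timers of each kind, by property 3. The two tapes together have at most $K+O(1)$ tokens, by property 4, and there are at most four other tokens. These bounds continue to hold after a failure in stage $k$, because without a head no cell is added to a tape and no timer is laid down.

Finally, a stage $k\ge2$ is entered only after an exact $(k-1)$-stage word, and so only on inputs of length $n\ge A(k-1)$. Hence $K\le\alpha(n)+3$, and the width is at most $3K+O(1)\le3\alpha(n)+O(1)$. ∎

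**Theorem 3.** *There is a normal grammar with a one-letter output alphabet and width at most $3\alpha(n)+O(1)$ that defines a total function which is not rational.*

*Proof.* By Lemma 8, it remains to show that $T_*$ is not rational. Given a transducer for it, we could track the parity of $|x|+|T_*(x)|$ with a finite automaton. After reversal, the non-empty good words would then be accepted by a deterministic automaton, with $N$ states say.

Choose $k$ with $A(k)>N$, and take a good word with $k-1$ stages. Some non-empty suffix extends it to a good word, and so some non-empty suffix of length at most $N$ does. But every such suffix contains a padded exact $k$-stage word, and so has length at least $A(k)$. This is a contradiction. ∎

## 7 Succinctness

For single-valued grammars of total functions, conjunction can always be eliminated. A single stage of our example shows that the cost in Lemma 6 is of the right order.

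**Theorem 4.** *A total function defined by a single-valued grammar of size $s$ has a transducer with $A(O(s))$ states. For each $k\ge1$, some total function $T_k$ has a single-valued grammar of size $O(k)$ but no transducer with fewer than $A(k)/2$ states.*

*Proof.* Normalisation gives a single-valued grammar of size $O(s)$, whose width is at most its number of symbols. Lemma 6 gives the first claim.

For the second, modify the controller so that it starts in stage $k$ and permits nothing after its first $\diamond$. Only its initial tape depends on $k$. The proof of Lemma 8 shows that the resulting grammar defines a total function $T_k$. Its value is $b^{|x|+1}$ if $x^R$ is a padded exact $k$-stage word, ending in $\diamond$, in which no letter is refused. Otherwise its value is $b^{|x|}$.

Let $\rho=O(k)$ be a multiple of $K$ that bounds the length of the tape. Tokens with the same symbol always have distinct positions modulo $\rho$. Indeed, each tape lies in an interval of $\rho$ positions, timers of one kind are distinct modulo $K$, and every other symbol has at most one token.

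Replace each symbol by $\rho$ symbols that record its position modulo $\rho$, and each rule (5) by the corresponding $\rho$ rules. The grammar is now single-valued. Its $O(k)$ initial tokens can be supplied by a chain $I_0\to(\lambda,\lambda)$, $I_{d+1}\to(\lambda,b)I_d$, with one further rule for each token. The size is thus $O(k)$.

A transducer for $T_k$ with $N$ states gives a non-deterministic automaton with $2N$ states for the set $\{x\mid |x|+|T_k(x)|\text{ is odd}\}$. This set is non-empty and has no element shorter than $A(k)$, so $2N\ge A(k)$. ∎

This example also limits what any learner can do. A *characteristic sample* for a target $T$ is a finite subset of $T$ such that the learner returns a correct hypothesis on every finite subset of $T$ that contains it [18].

**Corollary 2.** *No learner for the total functions with single-valued grammars has characteristic samples whose total length is bounded by a primitive recursive function of the size of the smallest such grammar.*

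*Proof.* The function $T_k$ differs from $x\mapsto b^{|x|}$, but agrees with it on all inputs shorter than $A(k)$. Under such a bound, and for large $k$, the characteristic samples of both functions would use only these inputs. Their union would be a sample of both targets, and the learner could not be correct for both. ∎

## 8 Discussion

Table 1 summarises the results. Adding intersections to the transduction model of [1] brings in all total rational functions, and adding conjunctive rules then brings in no further total function. To go beyond this class with these rules, some primitive must have unboundedly many outputs. At the level of grammars, the growth needed is exactly of the order of the inverse Ackermann function.

| Restriction | Total functions obtained |
|---|---|
| Residuals, with the rules of [1, Section 10] | Some, but not all, rational functions |
| Finite intersections of residuals | Exactly the rational functions |
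| Width $o(\alpha(n))$ | Exactly the rational functions |
| Width $O(\alpha(n))$ | Strictly more than the rational functions |

**Table 1.** The last three rows allow all rules of types **L**, **R** and **C**.

The restriction to right-linear rules matters. The language $\{a^nb^nc^n\mid n\ge0\}$ is the intersection of two linear languages and has a linear complement. With linear rules and one conjunction, its characteristic function therefore has a single-valued grammar, although it is not a context-free transduction.

Two questions remain. The first concerns the best constant in front of $\alpha(n)$ for normal grammars, which lies between $1$ and $3$. The second concerns Theorem 4, whose symbols generate partial functions but are not given as intersections of residuals. We do not know how much conjunction can save when every symbol must be named by a short list of short contexts, as it would be in an efficient lattice learner.
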